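# Unrealizable Learning in the Wide Binary Tree Committee Machine: The Frozen Replica Solution Is Exact at Fixed Overlap

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a tree committee machine with binary weights, trained by counting errors on Gaussian examples. The teacher has noise in the hidden layer and in the input layer. First the number of inputs per hidden unit, and then the number of hidden units, tends to infinity. When all hidden units are held at a common overlap $R\ge0$ with the teacher, we prove that the frozen one-step replica formula gives the exact free energy and minimal training error. This holds at every load, every temperature and all noise levels. If the input noise parameter satisfies $\delta\le0.94$, the constraint on the overlaps can be removed, and the formula also locates the generalization error. In particular, the zero-entropy load is the capacity for storing all but a vanishing fraction of random labels. For an informative teacher with any positive input noise, the constraint can be removed at large load $\alpha$. The excess error of minimum-error learning is then asymptotic to $C(\ln\alpha/\alpha)^{4/3}$, with $C$ explicit. The proofs need no computer.

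## 1. Introduction

A student that is smaller than its teacher cannot fit a large training set, and its best weights are the ground states of a disordered system. For binary weights Krauth and Mézard [2] proposed a simple description of such systems. Replica symmetry (RS) holds until the entropy vanishes, and below that temperature the system is frozen. This form of one-step replica symmetry breaking (RSB) was applied to learning in [3], and to the tree committee machine in [4],[5]. Sporre [1] used it to compute the learning curves and phase diagrams of a wide tree with a larger teacher, assuming that all hidden units have the same overlap with the teacher.

Rigorous work on binary weights has mostly concerned a single unit. The zero-margin capacity was established in [6],[7],[8], with computer assistance, and typical solutions are known to be isolated [9]. The free energy at positive temperature is given by a variational formula over paths [10] (see also [11]). That formula does not say whether the frozen path is optimal. For committee machines there are results on Bayes-optimal learning [12], where replica symmetry is unbroken, and capacity bounds for continuous weights [13]. General upper bounds on learning curves are given in [14]. We know of no earlier proof of the frozen solution for a network with a hidden layer.

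Here we prove it for the wide tree of [1], at every common overlap $R\ge0$ and all values of the other parameters. We also justify the assumption of a common overlap when the input noise is not too weak.

Section 2 states the results. Section 3 proves the upper bound by the contact point method of Mourrat [15]; related methods are used for perceptrons in [10],[11]. Section 4 contains the main new step: nonnegative RS entropy implies a global stability inequality. Section 5 turns this inequality into a lower bound. It combines conditioning on an iteration of the cavity equations [16],[6] with planting [17] and Bayes-optimal overlap concentration [18]. Section 6 treats unequal overlaps. The saddle point equations and the large-$\alpha$ asymptotics are discussed in appendices A and B.

## 2. A Wide Binary Tree Committee Machine

The student has an odd number $K$ of hidden units, with weights $w_k\in\{\pm1\}^n$, and $N=Kn$. An input consists of independent standard Gaussian vectors $\xi_k\in\mathbb R^n$, and the student answers $\operatorname{sgn}\sum_k\operatorname{sgn}(w_k\cdot\xi_k)$. As in [1], the units that the student lacks act as noise. Taking the remaining teacher weights equal to one, the label is

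$$\sigma_0=\operatorname{sgn}\Big[\frac{\gamma}{\sqrt K}\sum_k\operatorname{sgn}\big(\delta\theta_k+\sqrt{1-\delta^2}\,\eta_k\big)+\sqrt{1-\gamma^2}\,\eta_0\Big],\qquad \theta_k=\frac{\mathbf 1\cdot\xi_k}{\sqrt n}. \tag{2.1}$$

The $\eta$'s are independent standard Gaussians. The parameters $\gamma,\delta\in[0,1]$ describe the hidden and the input noise, and $\gamma=\delta=1$ is the realizable case.

Let $E(w)$ be the number of errors on $P=\lfloor\alpha N\rfloor$ independent examples, and let $Z=\sum_we^{-\beta E(w)}$. The overlaps are $R_k=w_k\cdot\mathbf 1/n$, and $Z(\mathbf R)$ is the sum restricted to given overlaps.

We write $X\to c$ when $\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb E|X-c|=0$. One example changes $\ln Z(\mathbf R)$ or $\ln Z$ by at most $\beta$. These quantities therefore have sub-Gaussian fluctuations of order $\sqrt N$, and it suffices to find their means.

Throughout, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function, and $z,z_0,z_k$ are independent standard Gaussians. The symbol $\operatorname{av}$ denotes the average over $k$, and $a(x)=\frac2\pi\arcsin x$.

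Multiply each input by its label and put $\Delta_k=\sigma_0\theta_k$. An example then contributes the factor $e^{u(X)}$ to $Z$, where

$$u(X)=-\beta\,1\Big\{\sum_k\operatorname{sgn}X_k<0\Big\},\qquad X_k=R_k\Delta_k+g_k\cdot\frac{w_k-R_k\mathbf 1}{\sqrt n}. \tag{2.2}$$

The $g_k$ can be taken to be independent standard Gaussian vectors, independent of $\Delta$.

### 2.1. Replica Symmetric Theory

For $R_e^2\le q_e\le1$ and $R^2\le q\le1$ define

$$G_r(\beta,R_e,q_e)=\mathbb E\ln\big[e^{-\beta}+(1-e^{-\beta})\Phi(x_0)\big],\qquad x_0=\frac{R_e|z_0|+\sqrt{q_e-R_e^2}\,z}{\sqrt{1-q_e}},$$

$$\ell(R,\hat q)=\inf_{\hat R}\big[\mathbb E\ln2\cosh(\hat R+\sqrt{\hat q}\,z)-R\hat R\big],\qquad G_s(R,q)=\sup_{\hat q\ge0}\big[\ell(R,\hat q)-\tfrac12\hat q(1-q)\big].$$

With $R_e=\gamma a(\delta R)$ and $q_e=a(q)$, the RS expression for $N^{-1}\ln Z$ is

$$\varphi_{RS}(\beta,R,q)=\alpha G_r(\beta,R_e,q_e)+G_s(R,q). \tag{2.3}$$

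Its entropy is $s_{RS}=\varphi_{RS}-\beta\,\partial_\beta\varphi_{RS}$. Put

$$u_\beta=\frac1{e^\beta-1},\qquad \nu=\frac{\phi}{u_\beta+\Phi},\qquad M=\mathbb E\nu(x_0)^2,\qquad Y_0=\hat R+\sqrt{\hat q}\,z .$$

The saddle point equations at fixed $R$ are

$$R=\mathbb E\tanh Y_0,\qquad q=\mathbb E\tanh^2Y_0,\qquad \hat q=\frac{\alpha\,a'(q)M}{1-q_e}. \tag{2.4}$$

We also need $G_r$ at finite $K$. For $R_k^2\le q_k\le1$ let

$$h_k=R_k\Delta_k+\sqrt{q_k-R_k^2}\,z_k,\qquad W_{\mathbf q}(h)=\mathbb E_{z'}\,e^{u\left((h_k+\sqrt{1-q_k}\,z_k')_k\right)},$$

where the $z_k'$ are new standard Gaussians, and let $G_{r,K}(\mathbf R,\mathbf q)=\mathbb E\ln W_{\mathbf q}(h)$. Then

$$G_{r,K}(\mathbf R,\mathbf q)=G_r\big(\beta,\gamma\operatorname{av}a(\delta R_k),\operatorname{av}a(q_k)\big)+\beta\,o_K(1), \tag{2.5}$$

uniformly in $\mathbf R$, $\mathbf q$ and bounded $\beta$.

To see this, take a sequence along which the two averages converge. The moments of the error probability given $h$ are probabilities of sign patterns of finitely many normalized sums. Before multiplication by $\sigma_0$, the summands are bounded, centered and independent over $k$, with covariances $a(\delta R_k)$ and $a(q_k)$. By the multivariate central limit theorem, the conditional error probability converges in law to $\Phi(-x_0)$. This gives (2.5).

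The same argument applies to the generalization error. For $\delta>0$ define $\bar R(w)$ by $a(\delta\bar R)=\operatorname{av}a(\delta R_k)$. Uniformly in $w$, the generalization error is $\epsilon_g(\bar R(w))+o_K(1)$, where

$$\epsilon_g(R)=\frac1\pi\arccos\big(\gamma a(\delta R)\big).$$

### 2.2. Replica Symmetry Breaking

The frozen one-step expression, with Parisi parameter $m$, and its zero temperature limit are

$$\varphi(\beta,R)=\inf_{0<m\le1}\ \inf_{R^2\le q\le1}\frac{\varphi_{RS}(m\beta,R,q)}m,\qquad \epsilon_t(R)=\sup_{\beta>0}\ \sup_{R^2\le q\le1}\frac{-\varphi_{RS}(\beta,R,q)}{\alpha\beta}. \tag{2.6}$$

**Theorem 1.** *Let $\alpha,\beta>0$ and $\gamma,\delta,R\in[0,1]$. Hold all overlaps $R_k$ at an attainable value $R^{(n)}$ that tends to $R$. Then*

$$\frac1N\ln Z(R^{(n)},\dots,R^{(n)})\to\varphi(\beta,R),\qquad \frac1P\min_{w:\,R_k\equiv R^{(n)}}E(w)\to\epsilon_t(R).$$

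*For $R<1$, a solution of (2.4) at inverse temperature $m\beta$ attains the infimum in (2.6) if $m=1$ and $s_{RS}\ge0$, or if $m<1$ and $s_{RS}=0$.*

Thus the zero-entropy branches of [1], including the metastable ones, give exact values of the free energy at fixed overlap.

**Theorem 2.** *Assume one of the following:*

* *(a) $0<\delta\le0.94$, with $\alpha,\beta,\gamma$ arbitrary;*
* *(b) $0<\delta<1$, $\gamma>0$ and $\alpha\ge\alpha_0(\beta,\gamma,\delta)$.*

*Then, with extrema over $R\in[-1,1]$,*

$$\frac1N\ln Z\to\max_R\varphi(\beta,R),\qquad \frac1P\min_wE(w)\to\min_R\epsilon_t(R).$$

*For a Gibbs student, the distance from $\bar R(w)$ to the maximizers of $\varphi(\beta,\cdot)$ tends to zero. Uniformly over the minimizers $w$ of $E$, the distance from $\bar R(w)$ to the minimizers of $\epsilon_t$ tends to zero.*

Case (a) covers every teacher whose hidden units have at least 14% more inputs than those of the student.

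It also covers random labels, $\gamma=0$. There $\epsilon_t$ is smallest at $R=0$ (appendix A). Hence the minimal fraction of errors tends to zero if and only if

$$\alpha\le\alpha_c=\inf_{0\le q<1}\frac{G_s(0,q)}{|G_r(\infty,0,a(q))|}.$$

This is the zero-entropy capacity, evaluated numerically as $0.95$ in [5],[1].

**Theorem 3.** *Let $0<\delta<1$ and $\gamma>0$. As $\alpha\to\infty$, every minimizer $R$ of $\epsilon_t$ satisfies*

$$\epsilon_g(R)-\epsilon_g(1)\sim\frac{(25/12)^{4/3}}{2^{1/3}\pi^2c_1^{5/3}}\Big(\frac{\ln\alpha}\alpha\Big)^{4/3},\qquad c_1=\frac{4\gamma\delta}{\pi^2\sqrt{(1-\delta^2)(1-\gamma^2a(\delta)^2)}}.$$

By Theorem 2(b) this is the learning curve of minimum-error learning. The exponent corrects the value $2/3$ in eq. (3.3.2) of [1].

## 3. The Upper Bound

The following estimate is used twice.

**Lemma 1.** *Let $\mathcal F_N$ be smooth random functions on a fixed interval around $0$, with mean $F_N$. Suppose that*

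* *$\mathcal F_N''\ge-\Xi_N$, with $\Xi_N\ge0$ and $\mathbb E\Xi_N\le C$;*
* *$\mathbb E|\mathcal F_N(s)-F_N(s)|\le CN^{-1/2}$;*
* *$F_N(s)\le F_N(0)+sF_N'(0)+Cs^2$.*

*Then $F_N''(0)\le2C$ and $\mathbb E|\mathcal F_N'(0)-F_N'(0)|=O(N^{-1/4})$.*

*Proof.* The first claim is immediate. For the second, $\mathcal F_N'(0)$ lies between the difference quotients at $s=\pm N^{-1/4}$, up to an error $\Xi_N|s|$. Apply the last two hypotheses to these quotients. ∎

**Proposition 1.** *Fix $K$. If $\mathbf R^{(n)}$ tends to $\mathbf R$ and $R_k^2\le q_k\le1$, then*

$$\limsup_n\frac1N\mathbb E\ln Z(\mathbf R^{(n)})\le\alpha G_{r,K}(\mathbf R,\mathbf q)+\operatorname{av}G_s(R_k,q_k).$$

*Proof.* Put $x_k=(w_k-R_k^{(n)}\mathbf 1)/\sqrt n$, and let $r_k=x_k\cdot x_k'$ for two replicas. Let $\Gamma_j(w)$, $j\ge1$, be independent centered Gaussian fields whose covariances run through $(\operatorname{av}\omega_kr_k)^p$, for integers $p\ge1$ and rational $\omega\in[0,1]^K$.

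Use a Poisson number of examples with mean $tN$, and add to the exponent

$$\sum_k\sqrt{n\hat q_k}\;\mathbf z_k\cdot x_k+N^{2/5}\sum_j2^{-j}c_j\Gamma_j(w),$$

where the $\mathbf z_k$ are standard Gaussian vectors and $c_j\in[1,2]$. Call the resulting mean of $N^{-1}\ln Z$ by the name $F(t,\hat q,c)$, and the Gibbs average $\langle\cdot\rangle$. The second sum changes $F$ by $O(N^{-1/5})$, and $\partial_{c_j}F=O(N^{-1/5})$.

Fix $\varepsilon>0$ and a small $\eta>0$. Maximize

$$F-\tfrac12\operatorname{av}\hat q_k(1-q_k+\eta)-t\,\big(G_{r,K}(\mathbf R,\mathbf q)+\varepsilon\big)-\sum_j2^{-j}(c_j-\tfrac32)^2 \tag{3.1}$$

over $t\in[0,\alpha]$, $\hat q_k\ge0$ and $c$. Since $F\le C+C\sum_k\sqrt{\hat q_k}$, the maximum is attained with $\hat q$ bounded uniformly in $n$. We claim that $t=0$ there for large $n$.

Suppose that $t>0$ along a subsequence. The first order conditions give

$$\mathbb E\ln\langle e^{u(X)}\rangle\ge G_{r,K}(\mathbf R,\mathbf q)+\varepsilon,\qquad \mathbb E\langle r_k\rangle\ge q_k-R_k^2-\eta-o(1), \tag{3.2}$$

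where $X$ belongs to a new example.

Each $c_j$ tends to $3/2$. The variance of $\ln Z$ is $O(N)$ by the Poisson and Gaussian Poincaré inequalities. Lemma 1 in the variable $c_j$ therefore gives

$$\mathbb E\big\langle|\Gamma_j-\mathbb E\langle\Gamma_j\rangle|\big\rangle=O(N^{1/10}+N^{7/20})=o(N^{2/5}).$$

By Gaussian integration by parts, every subsequential limit of the overlap arrays satisfies the Ghirlanda–Guerra identities for all the combinations $\operatorname{av}\omega_kr_k$.

We use two known consequences of these identities. First, each $r_k$ is a nondecreasing Lipschitz function of $\operatorname{av}r_k$ [19, Theorem 4]. Second, the overlaps are nonnegative, and the off-diagonal array of $\operatorname{av}r_k$ is a weak limit of overlap arrays of finite Ruelle cascades [20, Chapter 2].

Since $e^{-\beta}\le e^u\le1$, the logarithm in (3.2) is uniformly approximated by polynomials. The moments of $\langle e^u\rangle$ are averages of continuous functions of the overlaps, because no $X_k$ has an atom at zero. So the limit of $\mathbb E\ln\langle e^u\rangle$ is approximated by its values $\mathcal V(p)$ on finite cascades. Such a cascade has overlap levels $0\le p_k^0\le\dots\le p_k^L\le1-R_k^2$, taken with probabilities $\pi_l$.

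For smooth $u$, differentiation of the Parisi recursion gives

$$\frac{\partial\mathcal V}{\partial p_k^l}=-\tfrac12\pi_l\,\mathbb E(D_k^l)^2 .$$

Here $D_k^l$ is the $k$th partial derivative of the $l$th function of the recursion, evaluated along the tilted Gaussian path. It is a martingale in $l$ (see [21, Chapter 14]), so $\mathbb E(D_k^l)^2$ increases with $l$.

Let $\bar p_k=\sum_l\pi_lp_k^l$. By Chebyshev's sum inequality, $\mathcal V$ decreases along the segment from the constant levels $\bar p$ to $p$. Approximating $u$ by smooth functions, we get

$$\mathcal V(p)\le G_{r,K}\big(\mathbf R,(R_k^2+\bar p_k)_k\big).$$

The function $G_{r,K}$ is continuous and nonincreasing in each $q_k$. For small $\eta$ the two inequalities in (3.2) are therefore incompatible, which proves the claim.

At $t=0$, replacing the overlap constraints by fields $\hat R_k$ gives $F\le\operatorname{av}\ell(R_k^{(n)},\hat q_k)+o(1)$. The function $\ell$ is upper semicontinuous, so the maximum of (3.1) is at most $\operatorname{av}G_s(R_k,q_k)+o(1)$. Now evaluate (3.1) at $t=\alpha$, $\hat q=0$, $c_j=3/2$, and let $\varepsilon\to0$. The Poisson sample size changes $\mathbb E\ln Z$ by only $O(\sqrt N)$. ∎

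For $0<m\le1$ we have $Z_\beta\le Z_{m\beta}^{1/m}$. Together with (2.5), Proposition 1 gives the upper bound $\varphi(\beta,R)$ in Theorem 1.

## 4. Nonnegative Entropy Implies Stability

Fix $R\in[0,1)$ and a solution of (2.4), and write $v=1-q$. We introduce one function for the weights and one for the examples.

For the weights, let $\sigma=\pm1$ have conditional mean $\tanh Y_0$. Put $Y_s=Y_0+s\sigma+B_s$, with $B$ an independent Brownian motion. Let $H(s)$ be the entropy of $\sigma$ given $Y_s$, write $H=H(0)$, and define

$$S(\tau)=\sup_{s\ge0}\big[H-H(s)-\tfrac12sv(1-\tau)\big],\qquad0\le\tau\le1. \tag{4.1}$$

For the examples, let $X_t$, $0\le t\le1$, be a Brownian motion started at $x_0$ and reweighted by $(u_\beta+1\{X_1>0\})/(u_\beta+\Phi(x_0))$. With $L_t(x)=\ln[u_\beta+\Phi(x/\sqrt{1-t})]$, define

$$I(t)=\mathbb E[L_t(X_t)-L_0(x_0)]-\tfrac12Mt. \tag{4.2}$$

The two time scales are related by

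$$t(\tau)=\frac{a(q+v\tau)-q_e}{1-q_e},\qquad b=t'(0).$$

The last equation in (2.4) reads $\hat qv=\alpha Mb$. Integration by parts gives $G_s=H+\hat qv/2$. Also $\beta\,\partial_\beta G_r-G_r=I(1)+M/2$. Hence

$$s_{RS}=H-\alpha\big[I(1)+\tfrac12M(1-b)\big]. \tag{4.3}$$

**Proposition 2.** *If $s_{RS}\ge0$, then for all $\tau\in[0,1]$*

$$\alpha\Big[I(t(\tau))+\tfrac12M\,\big(t(\tau)-b\tau\big)\Big]\le S(\tau). \tag{4.4}$$

At $\tau=1$ this is the hypothesis. At second order in $\tau$ it is the de Almeida–Thouless condition.

### 4.1. The Weights

Put

$$F_\kappa(\tau)=1+\frac{2\kappa(1-\tau)-(1-\tau)^{2\kappa}}{1-2\kappa}=\kappa\tau^2+O(\tau^3).$$

**Lemma 2.** *The bound $S\ge HF_\kappa$ always holds with $\kappa=1/3$. It holds with $\kappa=0.367$ if $\hat q\ge0.3$, and with $\kappa=5/13$ if $\hat q\ge5/7$.*

*Proof.* By Itô's formula,

$$H'(s)=-\tfrac12\mathbb E\operatorname{sech}^2Y_s,\qquad H''(s)=\tfrac12\mathbb E\operatorname{sech}^4Y_s.$$

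The density of $Y_s$ is proportional to $\omega\cosh$. Here $\omega$ is the density of $Y_0$ divided by $\cosh$ and then convolved with a Gaussian. Convolution preserves the bounds

$$0\le-(\ln\omega)''\le J,\qquad J=1+1/\hat q .$$

Let $\mu$ be the probability density proportional to $\omega\operatorname{sech}$. Put $p=(1+\tanh)/2$ and $\rho=\mathbb E_\mu\operatorname{sech}^2=4\,\mathbb E_\mu\, p(1-p)$. Then

$$\frac{2H(s)}{|H'(s)|}=\mathbb E_\mu\Big[\frac{-\ln p}{1-p}+\frac{-\ln(1-p)}p\Big].$$

Let $m_j=\mathbb E_\mu(1-p)^j$, and let $\mathbb E_j$ refer to the density proportional to $(1-p)^j\mu$. The logarithmic derivative of this density has mean zero, so

$$2(j+1)\,\mathbb E_jp=1+\mathbb E_j(\ln\omega)'.$$

Both $(\ln\omega)'$ and $1-p$ are decreasing functions, so the right side increases with $j$. Therefore

$$\mathbb E_\mu\frac{-\ln p}{1-p}=1+\sum_{j\ge1}\frac{m_j-m_{j+1}}{(j+1)\mathbb E_jp}\le1+\frac{m_1}{2\,\mathbb E_1p}=1+\frac{2m_1^2}\rho .$$

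Add the symmetric bound and multiply by $\rho=H''/|H'|$. With $V=\operatorname{Var}_\mu\tanh$, this gives

$$\frac{2H(s)H''(s)}{H'(s)^2}\le2\rho+1+(\mathbb E_\mu\tanh)^2=2+\rho-V .$$

The Fisher information of $\mu$ is at most $\rho+J$, so the Cramér–Rao inequality gives $V\ge\rho^2/(\rho+J)$. Also $\rho+V\le1$. Thus $\rho\le\rho_*$, where $\rho_*<1$ is the positive root of $\hat q(2\rho^2-1)=1-\rho$. It follows that

$$2+\rho-V\le2+\frac{\rho J}{\rho+J}\le1+2\rho_*.$$

We have $\rho_*\le0.86$ if $\hat q\ge0.3$, and $\rho_*\le0.8$ if $\hat q\ge5/7$. In all three cases of the lemma, $1+2\rho_*\le1/\kappa$.

Consequently $H(s)^{1-1/(2\kappa)}$ is convex and lies above its tangent at zero. That is,

$$H(s)\le H\Big[1+\frac{(1-2\kappa)sv}{4\kappa H}\Big]^{-2\kappa/(1-2\kappa)}.$$

Insert this in (4.1) and optimize over $s$. ∎

### 4.2. The Examples

**Lemma 3.** *For $0\le t\le1$,*

$$I(t)\le t^2I(1)+\tfrac18Mt^2(1-t). \tag{4.5}$$

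*If $q_e\le0.27$, then also $I(t)\le Mt^2$ for $t\le1/2$.*

*Proof.* Put $y=x+\nu(x)$. Then $\nu'=-\nu y$ and $y'=1-\nu y$. The function $y'$ is positive, being the variance of $X_1$ given $x_0=x$. So $y$ has a single zero $x_*<0$.

Let $C_t=L_t''(X_t)$. The process $X$ has drift $L_t'(X_t)$. By Itô's formula this drift is a martingale with diffusion coefficient $C_t$, and $C_t$ has drift $-C_t^2$. Hence

$$I(t)=\tfrac12\int_0^t(t-r)\,\mathbb EC_r^2\,dr. \tag{4.6}$$

Split $I=I_++I_-$ according to the sign of $C_r$. Since $C$ is a supermartingale, $\mathbb E(C_r)_-^2$ increases with $r$. This gives $I_-(t)\le t^2I_-(1)$.

The positive part is present because the error-counting weight is not log-concave. We claim that

$$\mathbb E(C_r)_+^2\le\tfrac12M(1-r)^{-3/2}\qquad(r\le\tfrac12). \tag{4.7}$$

Write $c=\sqrt{1-r}$ and $U_cf(x)=\mathbb Ef(cx+\sqrt r\,z)$. Let $f_+=\nu y^21\{y<0\}$ and $f_-=\nu y^21\{y>0\}$. Reversibility of the kernel $U_c$ gives

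$$\mathbb E(C_r)_\pm^2=c^{-3}\,\mathbb E\big[\nu(x_0)\,U_cf_\pm(x_0)\big]. \tag{4.8}$$

Put $c=e^{-s}$ and $f=U_cf_+$, so that $\partial_sf=\mathcal Lf$ with $\mathcal L=\partial_x^2-x\partial_x$. The claim follows in three steps.

*Step 1: $f/\nu$ is nonincreasing in $x$ when $c^2\ge1/2$.* We must show that $d=f'+yf\le0$.

Since $f_+$ is supported on $(-\infty,x_*]$, for $x\ge x_*$ we have

$$\frac{f'}f\le\frac{c\,(x_*-cx)}{1-c^2}\le-(x-x_*)\le-y(x).$$

For $x<x_*$ we use $\mathcal Ly=y-2yy'$, which gives

$$\partial_sd=\mathcal Ld-(1+2y')\,d+4yy'f .$$

On this half-line the source $4yy'f$ and the initial value $2\nu yy'$ are nonpositive. So is the boundary value at $x_*$, by the previous bound. The function $d$ is bounded and continuous, so the maximum principle gives $d\le0$.

*Step 2: an integral bound.* We have $\nu''+(x\nu)'=2\nu^2y$. By Step 1,

$$\frac{d}{ds}\int\nu f=2\int\nu^2yf=\frac23\int\nu^3\,(f/\nu)'\le0 .$$

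Next integrate the identity $(\nu^2y)'=\nu^2-2\nu^2y^2+\frac13(\nu^3)'$ up to $x_*$. Since $\nu\ge|x|$ on $[x_*,0]$,

$$\int\nu f\le\int\nu f_+=\frac12\int_{-\infty}^{x_*}\nu^2+\frac{|x_*|^3}6\le\frac12\int_{-\infty}^0\nu^2 .$$

*Step 3: averaging over $x_0$.* By Step 2, the average of $f/\nu$ over $(-\infty,0]$ with weight $\nu^2$ is at most $1/2$. By Step 1, it follows that $f/\nu\le1/2$ on $[0,\infty)$.

Because $R_e\ge0$, the density of $x_0$ is nondecreasing on $(-\infty,0]$ (appendix A). Chebyshev's integral inequality on that half-line now gives $\mathbb E[\nu f(x_0)]\le M/2$. This proves (4.7).

To deduce (4.5), write $I_+(t)-t^2I_+(1)$ using (4.6). The kernel $(t-r)_+-t^2(1-r)$ has positive part $(1-t^2)(r_0-r)_+$, where $r_0=t/(1+t)\le1/2$. Moreover

$$\int_0^{r_0}(r_0-r)(1-r)^{-3/2}dr=2\big(1-\sqrt{1-r_0}\big)^2 .$$

So (4.7) gives

$$I_+(t)-t^2I_+(1)\le\tfrac12M(1-t)\big(\sqrt{1+t}-1\big)^2\le\tfrac18Mt^2(1-t).$$

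For the last claim, put $\nu_0=\nu(0)\le\sqrt{2/\pi}$. On $[x_*,0]$ we have $f_-\le y\le\nu_0$. The function $\nu e^{y^2/2}$ is decreasing, so on $[0,\infty)$ we have $f_-\le2e^{1/\pi-1}\nu_0<1.02\,\nu_0$. If $q_e\le0.27$, then

$$\mathbb E\nu(x_0)\ge\frac{\mathbb E\phi(x_0)}{u_\beta+1}\ge\tfrac12\nu_0\sqrt{1-q_e}\ge0.427\,\nu_0 .$$

Since $M\ge(\mathbb E\nu(x_0))^2$, equation (4.8) gives $\mathbb E(C_r)_-^2\le2.39\,M(1-r)^{-3/2}$. Together with (4.7), for $t\le1/2$,

$$I(t)\le2.89\,M\big(1-\sqrt{1-t}\big)^2\le Mt^2. \qquad∎$$

### 4.3. Proof of Proposition 2

Write $q=\cos\vartheta$, with $0<\vartheta<\pi/2$. Then

$$1-\tau=\frac{\sin^2((1-t)\vartheta/2)}{\sin^2(\vartheta/2)},\qquad b=\frac{\tan(\vartheta/2)}\vartheta\in\Big(\frac12,\frac2\pi\Big),\qquad \frac{t''(0)}b=\frac q{1+q}\le2-3b.$$

The last inequality follows from $\arctan x\ge x/(1+x^2/3)$. Note that $b$ increases with $\vartheta$.

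Put $\chi=\alpha Mb/H=\hat qv/H$. The binary entropy is at least $4p(1-p)\ln2$, so $H\ge v\ln2$. Together with (4.3), this gives

$$\chi\le\min\Big(\frac{\hat q}{\ln2},\ \frac{2b}{1-b}\Big).$$

For a value of $\kappa$ allowed by Lemma 2 and an affine function $A$, define

$$\Theta(t)=\frac1{t^2}\Big[F_\kappa(\tau)-\frac\chi{2b}(t-b\tau)\Big]-A(t).$$

If $\alpha I(t)\le Ht^2A(t)$ and $\Theta(t)\ge0$, then (4.4) holds at $t$.

*The function $\Theta$ is concave.* Up to an affine function of $t$, the square bracket equals

$$\Big(\frac{2\kappa}{1-2\kappa}-\frac\chi2\Big)(1-\tau)-\frac{(1-\tau)^{2\kappa}}{1-2\kappa}.$$

The first coefficient is at least $2-b/(1-b)>0$, and $(\sin^2)''''\le0$ on $[0,\pi/4]$. For $\lambda=4\kappa\in[4/3,8/5]$,

$$\frac{(\sin^\lambda)''''}{\sin^{\lambda-4}}=\lambda(\lambda-1)(2-\lambda)(3-\lambda)-\lambda(\lambda-1)\big(\lambda^2+(2-\lambda)^2\big)\sin^2+\lambda^4\sin^4 .$$

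This quadratic in $\sin^2$ is positive, because on that range

$$(\lambda-1)\big(\lambda^2+(2-\lambda)^2\big)^2<4.5<4\lambda^3(2-\lambda)(3-\lambda).$$

So the square bracket has a concave second derivative in $t$. It vanishes at zero together with its first derivative. Taylor's formula with integral remainder now shows that $\Theta$ is concave.

The end values of $\Theta$ satisfy

$$b^2\Theta(0)\ge\kappa-\frac\chi4(2-3b)-b^2A(0),\qquad\Theta(1)=1-\frac{\chi(1-b)}{2b}-A(1). \tag{4.9}$$

By (4.3) and (4.5) we may take

$$A(t)=1-\frac{\chi(1-b)}{2b}+\frac\chi{8b}(1-t). \tag{4.10}$$

Then $\Theta(1)=0$, and it suffices to show that

$$D:=b^2+\frac\chi8(4-9b+4b^2)\le\kappa .$$

Integration by parts gives $\hat q(1-q)^2=(\mathbb E\,z\tanh Y_0)^2\le q$. So $\hat q\ge0.3$ implies $q>0.19$, hence $\vartheta<1.38$ and $b<0.6$. There are four cases.

**(i) $\hat q\ge5/7$.** The quantity $D$ is affine in $\chi$. At $\chi=0$ it is below $0.36$. At $\chi=2b/(1-b)$ it equals

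$$\frac{b(4-5b)}{4(1-b)}\le\frac{3-\sqrt5}2<\frac5{13}.$$

**(ii) $0.3\le\hat q<5/7$.** Here $D\le b^2+0.13(4-9b+4b^2)$. This increases with $b$, and at $b=0.6$ it equals $0.3652<0.367$.

**(iii) $\hat q<0.3$ and $b\le0.565$.** Here $\chi<0.433$, and in the same way $D<0.33<1/3$.

**(iv) $\hat q<0.3$ and $b>0.565$.** Take $\kappa=1/3$ and treat the two halves of $[0,1]$ separately.

At $t=1/2$ we have $\tau=1-1/(4\cos^2(\vartheta/4))>0.707$, so $F_{1/3}(\tau)>0.262$. With the choice (4.10),

$$\tfrac14\Theta(\tfrac12)=F_{1/3}(\tau)-\frac14-\frac\chi{2b}\Big[\frac9{32}-b\Big(\tau-\frac14\Big)\Big]>0.012-0.384\times0.024>0 .$$

By concavity, (4.4) holds for $t\ge1/2$.

For $t\le1/2$, note that $b>0.565$ implies $\vartheta>1.15$, so $q_e<0.27$. By the second part of Lemma 3 we may take $A=\chi/b$. Then (4.9) gives

$$b^2\Theta(0)\ge\frac13-\chi\Big(\frac12+\frac b4\Big)>0,\qquad\Theta(1)=1-\frac{\chi(3-b)}{2b}>0 .$$

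Concavity completes the proof. ∎

## 5. The Lower Bound

**Proposition 3.** *Let $0\le R<1$. Suppose that (2.4) holds at inverse temperature $\beta'$ with $s_{RS}\ge0$, and let $\epsilon'=-\partial_\beta G_r$ at this point. Then for every $\beta>0$,*

$$\liminf_K\ \liminf_n\ \frac1N\mathbb E\ln Z_\beta(R^{(n)},\dots,R^{(n)})\ge s_{RS}-\alpha\beta\epsilon' .$$

This completes the proof of Theorem 1, as follows. Let $\beta'=m\beta$. If $m=1$ or $s_{RS}=0$, the right side equals $\varphi_{RS}(m\beta,R,q)/m$. Appendix A shows that such a solution exists, so the upper and lower bounds coincide. For $R=1$, a single student gives the lower bound. Finally, $\min E$ differs from $-\beta^{-1}\ln Z$ by at most $\beta^{-1}N\ln2$, and we let $\beta\to\infty$.

In the rest of this section $u$, $W$ and $h$ refer to $\beta'$, with $R_k\equiv R$ and $q_k\equiv q$.

The derivative $\partial_kW$ is proportional to the probability that the other units are tied. The local limit theorem for sums of independent signs therefore gives, in $L^2$,

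$$\sqrt K\,\partial_k\ln W(h)=\frac{2\phi(h_k/\sqrt v)}{\sqrt v}\,\frac{\nu(x)}{\sqrt{1-q_e}}+o_K(1),\qquad x=\frac{\sum_k\big(2\Phi(h_k/\sqrt v)-1\big)}{\sqrt{K(1-q_e)}} . \tag{5.1}$$

Here $x$ converges in law to $x_0$. The event on which the conditional variance per unit is far from $1-q_e$ is exponentially unlikely and can be ignored. In particular, $\alpha\,\mathbb E|\nabla\ln W|^2$ tends to $\hat q$.

### 5.1. A Planted Model

Given $h$, let $X$ have the law $N(h,v\,\mathrm{Id})$ reweighted by $e^{u(X)}/W(h)$. Write

$$X=h+v\nabla\ln W(h)+\sqrt v\,\zeta .$$

Then $\zeta$ is centered. Let $f_h$ be its density with respect to the standard Gaussian. Its relative entropy is at most $\beta'$, and $|\ln f_h(\zeta)|\le C(1+|\zeta|)$ uniformly in $h$.

For $\boldsymbol\tau\in[0,1]^K$, let $I_K(\boldsymbol\tau)$ be the relative entropy of $(\sqrt{\tau_k}\,\zeta_k+\sqrt{1-\tau_k}\,z_k')_k$ with respect to the standard Gaussian, averaged over $h$.

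Without centering, this entropy would be $\mathbb E[\Lambda\ln\Lambda]$, where

$$\Lambda=W_{q+v\boldsymbol\tau}(h+\sqrt{v\boldsymbol\tau}\,z')/W(h).$$

The argument for (2.5), applied jointly to the numerator and denominator, shows that

$$\mathbb E[\Lambda\ln\Lambda]=I(\bar t)+\tfrac12M\bar t+o_K(1),\qquad \bar t=\operatorname{av}t(\tau_k).$$

By (5.1), centering subtracts $\frac12Mb\operatorname{av}\tau_k+o_K(1)$. Since $I$ is convex, Proposition 2 gives

$$\alpha I_K(\boldsymbol\tau)\le\operatorname{av}S(\tau_k)+o_K(1)\qquad\text{uniformly in }\boldsymbol\tau. \tag{5.2}$$

Now split the sites of each hidden unit into a fixed finite number of classes. Let $\Sigma$ be the set of students with prescribed class averages, and let $\bar w$ be the vector whose entries are these averages. Assume that the class proportions and averages converge, with the same limits for every unit. Let $\bar S$, $\bar H(s)$ and $\bar v>0$ be defined as in (4.1), with the limiting law of an entry of $\bar w$ in place of $\tanh Y_0$. Put $x_k(w)=(w_k-\bar w_k)/|w_k-\bar w_k|$.

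Draw $w^*$ uniformly from $\Sigma$, and draw independent copies $\bar h_\mu$ of $h$. Then draw $P$ independent rows $g^\mu=(g_k^\mu)_k$, each with density $f_{\bar h_\mu}((g_k\cdot x_k(w^*))_k)$ with respect to the standard Gaussian.

**Lemma 4.** *Fix $K$, and suppose that $\alpha I_K(\boldsymbol\tau)\le\operatorname{av}\bar S(\tau_k)+\varepsilon$ for all $\boldsymbol\tau$. Then the law of the rows given $\bar h$, averaged over $w^*$, has mean relative entropy at most $(2\varepsilon+o(1))N$ with respect to the standard Gaussian.*

*Proof.* Use a Poisson number of rows with mean $tN$. Observe in addition $\sqrt{n\lambda_k}\,x_k(w^*)+\mathbf z_k$ for each $k$. Let $ND(t,\lambda)$ be the mean relative entropy of all observations with respect to pure noise, and let $\langle\cdot\rangle$ be the posterior average. Put $r_k=x_k(w)\cdot x_k(w^*)$ and $\tau_k=\mathbb E\langle r_k\rangle\ge0$. Bayes' rule and integration by parts give

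$$\partial_{\lambda_k}D=\frac{\tau_k}{2K},\qquad\partial_tD=\mathbb E\big[\langle f_h\rangle\ln\langle f_h\rangle\big],$$

where $f_h$ is evaluated on a new standard Gaussian row.

Let $\psi(\lambda)=\lambda/2-\bar H(0)+\bar H(\lambda/\bar v)$. This function is convex, and $\bar S(\tau)=\sup_\lambda[\lambda\tau/2-\psi(\lambda)]$. The uniform law on $\Sigma$ is at most a power of $n$ times the product law with means $\bar w$. Hence $D(0,\lambda)\le\operatorname{av}\psi(\lambda_k)+o(1)$, locally uniformly in $\lambda$.

For small $\eta>0$ put $\theta=1-(1-\eta)t/\alpha$, and maximize

$$D(t,\lambda)-\operatorname{av}\big[\theta\psi(\lambda_k/\theta)+\eta(\lambda_k-\sqrt{\lambda_k})\big]-2\varepsilon t/\alpha \tag{5.3}$$

over $t\in[0,\alpha]$ and $\lambda_k\ge0$. We have $0\le\tau_k\le1$ and $\psi(\lambda)\ge\lambda/2-\ln2$. So the maximizing $\lambda_k$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$.

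Suppose that $t>0$ along a subsequence. With $\tau_k'=2\psi'(\lambda_k/\theta)$, the first order conditions are

$$\tau_k\le\tau_k'+2\eta,\qquad\alpha\,\partial_tD\ge(1-\eta)\operatorname{av}\bar S(\tau_k')+2\varepsilon . \tag{5.4}$$

By symmetry, the law of the log-likelihood ratio does not depend on $w^*$. A new row changes it by $\ln\langle f_h\rangle$, which has a bounded second moment. The Poisson and Gaussian Poincaré inequalities then bound its variance by $O(N)$. After division by $N$, its second derivative in $\lambda_k$ is at least $-C|\mathbf z_k|/\sqrt n$.

So Lemma 1 applies in $\lambda_k$. It shows that $Q=r_k+\mathbf z_k\cdot x_k/(2\sqrt{n\lambda_k})$ satisfies $\mathbb E\langle|Q-\mathbb E\langle Q\rangle|\rangle=o(1)$. As in [18], integration by parts and Bayes' rule give

$$2\,\mathbb E\big\langle r_k(Q-\mathbb E\langle Q\rangle)\big\rangle=2\,\mathbb E\langle r_k^2\rangle-\mathbb E\langle r_k\rangle^2-\tau_k^2\ge\mathbb E\big\langle(r_k-\tau_k)^2\big\rangle .$$

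Thus the overlaps of two replicas concentrate at $\boldsymbol\tau$.

Approximate $f_h$ in $L^2$ by bounded continuous functions and compute moments. This gives $\partial_tD=I_K(\boldsymbol\tau)+o(1)$. Since $\bar S$ is continuous and nondecreasing, the hypothesis contradicts (5.4) for small $\eta$.

Hence $t=0$ for large $n$, and the maximum of (5.3) is at most $\eta/4+o(1)$. Evaluate (5.3) at $(\alpha,0)$ and let $\eta\to0$. Each row changes the relative entropy by at most $\beta'$, so the Poisson number of rows can be replaced by $P$. ∎

### 5.2. Iterating the Cavity Equations

Let $G_k$ be the $P\times n$ matrix with rows $g_k^\mu/\sqrt n$ from (2.2). Choose $c_K>0$ with $\alpha c_K^2\,\mathbb E|\nabla\ln W(h)|^2=\hat q$, so that $c_K$ tends to one. Start from $B^{-1}=0$ and vectors $Y_k^0$ with independent $N(0,\hat q)$ entries, and iterate

$$\hat w_k^j=\tanh(\hat R+Y_k^j),\qquad h_k^j=R\Delta_k+G_k(\hat w_k^j-R\mathbf 1)-vB_k^{j-1},$$

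$$B^j=c_K\nabla\ln W(h^j),\qquad Y_k^{j+1}=G_k^{\mathsf T}B_k^j-d_K(\hat w_k^j-R\mathbf 1).$$

The gradient is applied to each example separately, and $d_K=\alpha c_K\,\mathbb E\sum_k\partial_k^2\ln W(h)$.

This is approximate message passing with Lipschitz nonlinearities. State evolution [22] says that, for fixed $K$ and $j$, the empirical laws of the iterates converge together with their second moments. In the limit:

* the entries of $Y_k^j$ are $N(0,\hat q)$, and the rows of $h^j$ have the law of $h$;
* the variables $h_k^j-R\Delta_k$ are jointly Gaussian, independent over $k$ and of $\Delta$, with covariances $\mathbb E\,\hat w^i\hat w^j-R^2$;
* the $Y^j$ are jointly Gaussian, and $\operatorname{Cov}(Y^{i+1},Y^{j+1})=\alpha\,\mathbb E\,B^i\cdot B^j$.

The correlation $\varrho_j$ of $Y^j$ and $Y^{j-1}$ therefore obeys a recursion $\varrho_{j+1}=\mathcal C_K(\varrho_j)$, with $\varrho_1=0$. By (5.1), $\mathcal C_K$ converges uniformly to

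$$\mathcal C(\varrho)=\frac{\alpha\,a'(q')}{\hat q(1-q_e)}\,\mathbb E\,\nu(x_0)\nu(x_0'),\qquad q'=\mathbb E\tanh Y_0\tanh Y_0' .$$

Here $Y_0,Y_0'$ have correlation $\varrho$. The variables $x_0,x_0'$ share $z_0$, and the Gaussian parts of their numerators have covariance $a(q')-R_e^2$.

By Hermite expansion, $\mathcal C$ is a nonlinear power series with nonnegative coefficients, and $\mathcal C(1)=1$. Its slope at one is

$$\mathcal C'(1)=\alpha\,\mathbb E\operatorname{sech}^4Y_0\Big[\frac{a''(q)M}{1-q_e}+\frac{a'(q)^2\,\mathbb E\nu'(x_0)^2}{(1-q_e)^2}\Big].$$

For small $\tau$ we have $S(\tau)\sim v^2\tau^2/(4\,\mathbb E\operatorname{sech}^4Y_0)$. The second order term of (4.4) is thus exactly the inequality $\mathcal C'(1)\le1$.

Hence $\mathcal C(\varrho)>\varrho$ on $[0,1)$, and the iterates of $\mathcal C$ tend to one. Given $\varepsilon>0$, we can therefore fix $j$ such that, for all large $K$,

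$$\lim_n\frac1P\sum_\mu\big|B_\mu^{j-1}-\nabla\ln W(h_\mu^j)\big|^2\le\varepsilon . \tag{5.5}$$

### 5.3. Proof of Proposition 3

We choose $\varepsilon$, then $j$, then a large $K$, then a small mesh $\eta$, and finally let $n\to\infty$.

*Construction.* Partition $(-1,1)$ into intervals of length at most $\eta$, and classify the sites of each unit by the value of $\hat w^j$. Choose attainable class averages $\bar w$, within $o(1)$ of those of $\hat w^j$, with overall average $R^{(n)}$ in every unit. This defines $\Sigma$, and $N^{-1}\ln|\Sigma|\ge H-o(1)$. Events of vanishing probability can be ignored, since all entropies and energies below are $O(N)$.

As $\eta\to0$, $\bar S$ converges uniformly to $S$. Indeed, the conditional entropy in (4.1) tends to zero as $s\to\infty$, uniformly in the prior, so only bounded $s$ matter. By (5.2), the hypothesis of Lemma 4 holds.

Take an independent sample $\bar h_\mu$ from the law of $h$. Order it so that $P^{-1}\sum_\mu|\bar h_\mu-h_\mu^j|^2=o(1)$. The ordering does not affect the relative entropy in Lemma 4.

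Let $\mathcal H$ consist of $\Delta$, $\bar h$, and the iteration up to $h^j$. Given $\mathcal H$, Gaussian conditioning gives

$$G_k=\bar G_k+\Pi_k\tilde G_k\Pi_k' . \tag{5.6}$$

Here $\tilde G_k$ is a new Gaussian matrix. The matrix $\bar G_k$ has bounded rank and bounded norm. The projections $\Pi_k,\Pi_k'$ have bounded corank. All three are determined by $\mathcal H$.

Define a new law $\mathbb Q$ as follows. Keep the law of $\mathcal H$, draw $w^*$ and the rows of $\sqrt n\,\tilde G$ as in section 5.1, and define $G$ by (5.6).

*Change of measure.* By Lemma 4 and data processing, the examples under $\mathbb Q$ have relative entropy at most $(2\varepsilon+o(1))N$ with respect to their true law. The bounded differences estimate for the moment generating function of $\ln Z$, with the entropy inequality, gives

$$\mathbb E\ln Z\ge\mathbb E_{\mathbb Q}\ln Z-\big(\beta\sqrt{\alpha\varepsilon}+o(1)\big)N . \tag{5.7}$$

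*Entropy.* Given $\mathcal H$, the mean mutual information between $w^*$ and $\tilde G$ is at most $PI_K(\mathbf 1)$. By the Gibbs variational principle and (4.3),

$$\frac1N\mathbb E_{\mathbb Q}\ln Z\ge s_{RS}-\frac\beta N\,\mathbb E_{\mathbb Q}E(w^*)-o_K(1)-o(1). \tag{5.8}$$

*Energy.* Given $\mathcal H$, both $w_k^*-\bar w_k$ and $\tilde G_k(w_k^*-\bar w_k)$ are centered and have bounded covariance matrices. Their projections on subspaces of bounded dimension are therefore $O(1)$. Also $\|\tilde G_k\|=O(1)$, since planting changes only a rank-one part. So (5.6) gives

$$\big|(G_k-\tilde G_k)(w_k^*-\bar w_k)\big|=O(1).$$

Up to a root mean square error $C_K\eta+o(1)$, the fields (2.2) of $w^*$ are thus $X_\mu+d_\mu$, where

$$X_\mu=\bar h_\mu+v\nabla\ln W(\bar h_\mu)+\sqrt v\,\zeta_\mu,\qquad d_\mu=v\big(B_\mu^{j-1}-\nabla\ln W(h_\mu^j)\big).$$

The coordinates of $X_\mu+d_\mu$ have bounded densities. The error $C_K\eta$ therefore affects a vanishing fraction of the examples as $\eta\to0$.

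The vector $X_\mu$ has the reweighted law of section 5.1, and it gives a wrong answer with probability $\epsilon'+o_K(1)$. The shift $d_\mu$ is determined by $\mathcal H$, so it changes on average at most $C\sqrt K\,|d_\mu|$ signs, with $C$ independent of $K$. The probability that $|\sum_k\operatorname{sgn}X_{\mu k}|\le\varepsilon^{1/4}\sqrt K$ is at most $C\varepsilon^{1/4}+o_K(1)$. By (5.5) and Markov's inequality,

$$\frac1P\mathbb E_{\mathbb Q}E(w^*)\le\epsilon'+C\varepsilon^{1/4}+o_K(1)+o(1).$$

Combine this with (5.7) and (5.8), and let $\varepsilon\to0$. ∎

## 6. Unequal Overlaps

We now prove Theorem 2. Its lower bound follows from Theorem 1, because $\varphi(\beta,-R)\le\varphi(\beta,R)$ for $R\ge0$. For the upper bound we need the following.

**Lemma 5.** *Let $a(\delta\bar R)=\operatorname{av}a(\delta R_k)$. If $0<\delta\le0.94$, then*

$$\operatorname{av}\ell(R_k,\hat q)\le\ell(\bar R,\hat q)\qquad\text{for all }\hat q\ge0 .$$

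*For any $0<\delta<1$, the same holds whenever $\bar R\ge R_1$, for some $R_1(\delta)<1$.*

*Proof.* We have $\partial_R\ell=-\hat R$, where $R=\mathbb E\tanh(\hat R+\sqrt{\hat q}\,z)$. As a function of $a(\delta R)$, the even function $\ell$ therefore has slope proportional to $-\hat R\sqrt{1-\delta^2R^2}$.

For $R\ge0$ define $x(R)$ by $R=2\Phi(x)-1$, and put $\Upsilon(R)=2x\phi(x)$. Since $\Upsilon'=1-x^2$, the function $\Upsilon$ is concave.

The logistic law is a scale mixture of Gaussians [23]. So $R=\mathbb E[2\Phi(\hat R/\varsigma)-1]$ for some random $\varsigma>0$. Jensen's inequality gives $\hat R\,dR/d\hat R\le\Upsilon(R)$. This says that $\hat R/x(R)$ is nondecreasing in $R$.

The function $x(R)\sqrt{1-\delta^2R^2}$ is nondecreasing wherever $\delta^2R(R+\Upsilon)\le1$. The tangent to $\Upsilon$ at $x=1.8$ gives $\Upsilon\le2.364-2.24R$. Hence

$$R(R+\Upsilon)\le1.127<0.94^{-2}.$$

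For $\delta\le0.94$, $\ell$ is therefore concave in $a(\delta R)$, and the first claim follows.

For any $\delta<1$, the function $x(R)\sqrt{1-\delta^2R^2}$ is increasing near $R=1$ and tends to infinity. For $\bar R$ close to one, the tangent to $\ell$ at $\bar R$ thus lies above the whole graph, for every $\hat q$. This gives the second claim. ∎

Take a vector of overlaps to which Lemma 5 applies. The case $|\bar R|=1$ is immediate from Proposition 1, so let $\bar R^2\le q<1$. Put $q_k=q(R_k,\hat q)$, in the notation of appendix A. Choose $\hat q$ so that $\operatorname{av}q_k=q$. If $\operatorname{av}R_k^2>q$, choose $\hat q=0$ instead. In either case,

$$\operatorname{av}G_s(R_k,q_k)=\operatorname{av}\ell(R_k,\hat q)-\tfrac12\hat q(1-q)\le G_s(\bar R,q).$$

By convexity, $\operatorname{av}a(q_k)\ge a(q)$, and $G_r$ is nonincreasing in $q_e$. So Proposition 1 at inverse temperature $m\beta$, with (2.5), bounds the contribution of these overlaps by $\varphi(\beta,\bar R)+o_K(1)$.

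There are at most $(n+1)^K$ vectors of overlaps. For a closed set $\mathcal A$ on which Lemma 5 applies, the students with $\bar R\in\mathcal A$ therefore contribute at most $\max_{\mathcal A}\varphi$ to the limit of $N^{-1}\ln Z$. Since $\varphi$ is upper semicontinuous, this proves case (a) at positive temperature, including the location of $\bar R$.

As $\beta\to\infty$, the lower semicontinuous functions $-\varphi/(\alpha\beta)$ increase to $\epsilon_t$. Their minima over $\mathcal A$ converge by compactness. This gives the statements at zero temperature.

In case (b), use Hoeffding's inequality and a union bound. With probability tending to one, all training errors are within $\alpha^{-1/2}$ of the generalization errors. For large $K$, every student with $\bar R<R_1$ then has energy at least $N(c\alpha-2\sqrt\alpha)$ above that of $w=\mathbf 1$, where $c=c(\gamma,\delta)>0$. These students are negligible once $\beta(c\alpha-2\sqrt\alpha)>\ln2$, and the previous argument applies to the others. ∎

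## 7. Summary

For the wide binary tree committee machine with a common overlap $R\ge0$, the frozen one-step solution is exact at every load, temperature and noise level. The reason is that the RS entropy turns negative before the stability inequality (4.4) can fail. Maximizing over $R$ solves the unconstrained problem when $\delta\le0.94$, and at large load when $0<\delta<1$ and $\gamma>0$. This gives the capacity for random labels, with a vanishing fraction of errors allowed, and the decay $(\ln\alpha/\alpha)^{4/3}$ with its constant.

We have not solved the unconstrained problem for $\delta=1$, or for $0.94<\delta<1$ at moderate load. There the results describe students with equal overlaps, and give a lower bound on $\ln Z$. The spinodal points of [1] enter only as features of the free energy at fixed overlap, and we make no claim about dynamics.

## A. The Saddle Point Equations

*The energy term.* The function $a$ is a power series with nonnegative coefficients that sum to one, so $R_e^2\le a(R^2)\le q_e$.

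For $R_e^2<q_e<1$, the density of $x_0$ is $2\Phi(\lambda x)$ times the centered Gaussian density of variance $q_e/(1-q_e)$. The parameter $\lambda$ increases with $R_e$ and has the same sign. So $G_r$ is nondecreasing in $R_e$. Integration by parts gives

$$\partial_{q_e}G_r=-\frac M{2(1-q_e)}<0 .$$

*The entropy term.* For $|R|<1$, let $q(R,\hat q)$ be determined by the first two equations in (2.4). Put $q(\pm1,\hat q)=1$. Then $\partial_{\hat q}\ell=(1-q(R,\hat q))/2$.

Let $\mu$ be the law of $Y_0$ reweighted by $\operatorname{sech}^2$. Differentiation at fixed $R$ gives

$$\frac{\partial q}{\partial\hat q}=(1-q)\big[\mathbb E_\mu\operatorname{sech}^2-2\operatorname{Var}_\mu\tanh\big].$$

This is positive by the Brascamp–Lieb inequality, since $-(\ln\mu)''>2\operatorname{sech}^2$.

So $q(R,\hat q)$ increases from $R^2$ to $1$. The supremum defining $G_s(R,q)$ is attained where $q(R,\hat q)=q$, and $\partial_qG_s=\hat q/2$. In particular, $G_s(R,R^2)$ is the binary entropy of $(1-R)/2$.

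Now use $\ln2\cosh Y\ge\sigma Y$, where $\sigma$ is the increasing sign function of $z$ that has mean $R$. This gives

$$G_s(R,q)\ge\frac2{1-q}\,\phi\Big(\Phi^{-1}\Big(\frac{1-R}2\Big)\Big)^2 . \tag{A.1}$$

*Existence of a solution.* Let $|R|<1$. We have $\varphi_{RS}(m\beta,R,q)/m\ge G_s/m-\alpha\beta$, which diverges as $m\to0$ or $q\to1$. So the infimum in (2.6) is attained.

The derivative in $q$ is negative near $q=R^2$. The minimizer is therefore interior in $q$ and satisfies (2.4). The derivative in $m$ is $-s_{RS}/m^2$. So $s_{RS}\ge0$ at the minimizer, with equality if $m<1$.

*Dependence on $R$.* Write $q=R^2+\tilde q(1-R^2)$. For $|R|<1$ this exhibits $\varphi$ as an infimum of continuous functions of $R$. Taking $\tilde q=0$ and $m=1$ near $R=\pm1$ shows that $\varphi$ is upper semicontinuous on all of $[-1,1]$.

For $\gamma=0$ we have $\varphi_{RS}(\beta,R,\max(q,R^2))\le\varphi_{RS}(\beta,0,q)$, because $\ell(R,\hat q)\le\ell(0,\hat q)$. So $R=0$ is optimal in this case.

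## B. Asymptotics

We prove Theorem 3. Let $p=\Phi(-x_0)$. Then $\mathbb Ep=\epsilon_g(R)$, and

$$U(q):=\tfrac12\mathbb E\,p(1-p)=\frac{\arccos a(q)}{4\pi}\sim\frac{(2(1-q))^{1/4}}{2\pi^{3/2}}\qquad(q\to1).$$

The second $\beta$-derivative of $\ln(1-p+pe^{-\beta})$ is within a factor $e^{\beta}$ of $p(1-p)$. Hence, for small $\beta$,

$$G_r=-\beta\epsilon_g(R)+(1+O(\beta))\,\beta^2U(q). \tag{B.1}$$

For all $\beta$, the same bound gives $\beta\,\partial_\beta G_r-G_r\ge c\min(\beta,1)^2\,U(q)$.

Consider a minimizer in (2.6) with $R\in[0,1)$. By (4.3),

$$\alpha(1-b)\big[I(1)+\tfrac12M\big]\le H\le C\sqrt{1-q}.$$

For large $\alpha$ it follows that $m\beta\le C\alpha^{-1/2}$. So only inverse temperatures of this size matter in $\epsilon_t$. Inserting (B.1) and optimizing over $\beta$ gives

$$(2-o(1))\inf_q\sqrt{\frac{U(q)G_s(R,q)}\alpha}\le\epsilon_g(R)-\epsilon_t(R)\le(2+o(1))\sqrt{\frac{U(R^2)G_s(R,R^2)}\alpha}. \tag{B.2}$$

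The upper bound holds for all $R\in[-1,1]$. Since $\epsilon_t(1)=\epsilon_g(1)$, the minimizers of $\epsilon_t$ tend to one.

Put $\varepsilon=(1-R)/2$. As $\varepsilon\to0$ we have $G_s(R,R^2)\sim\varepsilon\ln(1/\varepsilon)$, while (A.1) gives

$$G_s(R,q)\ge(1-o(1))\,\frac{1-R^2}{1-q}\;\varepsilon\ln\frac1\varepsilon .$$

The two sides of (B.2) therefore agree to leading order. Also $\epsilon_g(R)-\epsilon_g(1)\sim c_1\varepsilon$. With $c_2=8^{1/4}/(2\pi^{3/2})$ we obtain

$$\epsilon_t(R)-\epsilon_g(1)=(1+o(1))\,c_1\varepsilon-(2+o(1))\sqrt{\frac{c_2\,\varepsilon^{5/4}\ln(1/\varepsilon)}\alpha}. \tag{B.3}$$

Set

$$\varepsilon=\lambda\varepsilon_0,\qquad\varepsilon_0=\Big(\frac{25c_2}{12c_1^2}\,\frac{\ln\alpha}\alpha\Big)^{4/3}.$$

Divided by $c_1\varepsilon_0$, the right side of (B.3) converges to $\lambda-\frac85\lambda^{5/8}$, uniformly for bounded $\lambda\ge0$. It is positive for all large $\lambda$. The limit has its unique minimum at $\lambda=1$.

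Every minimizer thus has $\varepsilon\sim\varepsilon_0$, so $\epsilon_g(R)-\epsilon_g(1)\sim c_1\varepsilon_0$. This is Theorem 3. ∎
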